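# A Dichotomy for Minimally Factorizing the Weighted Provenance of Self-join Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data complexity of finding a smallest factorization of the provenance of a self-join-free conjunctive query, i.e. a sum-product formula that multiplies out to the witnesses of the query. Makhija and Gatterbauer (PODS 2024) classified several families of queries, left the general classification open, and conjectured that all linear queries are tractable.

We give a complete classification when tuples carry weights. Queries that satisfy a structural condition, which we call *narrow*, are solved in PTIME by linear programming. For every other query the problem is NP-complete, and NP-hard to approximate within some constant factor. With unit weights, the same dichotomy holds on two classes: queries in which every atom has a private variable, and acyclic queries in which no atom's variables are contained in another's. The algorithm minimizes over factorizations, while the hardness results also hold when arbitrary equivalent Boolean formulas are allowed. In particular, the unweighted $k$-chain query is NP-hard for every $k\ge4$. Unless P = NP, this refutes both the conjecture and the published claim that the 4-chain is tractable.

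## 1 Introduction

For which queries can provenance be compressed optimally in polynomial time? The provenance of a Boolean conjunctive query is a sum with one product of tuples per witness [11], and pulling out common factors can shorten it considerably. Makhija and Gatterbauer [14] introduced the problem minFACT of doing this optimally for self-join-free conjunctive queries (sj-free CQs). They gave PTIME algorithms for queries with at most two minimal query plans, and hardness reductions based on triads. They asked for the exact boundary and conjectured that every *linear* query, i.e. every query whose atoms form a join path, lies on the easy side.

We determine the boundary for weighted tuples. Weights are natural for two reasons. 1) Tuples may have different storage costs. 2) Weights already arise in the unweighted problem: if an atom has a variable of its own, such as an identifier, then $c$ tuples that differ only in that variable behave like one tuple of weight $c$. The second observation carries the classification over to bag semantics and to large classes of queries under set semantics.

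**Contributions & Outline.** ① Section 2 discusses earlier work, and Section 3 defines the problem. ② Section 4 introduces narrow queries and states the dichotomy. ③ Section 5 computes minimum factorizations for all narrow queries. This class contains every query with at most two minimal plans, and also queries with arbitrarily many. ④ Section 6 proves hardness for all other queries with weights, and with unit weights for the two classes named in the abstract. These lower bounds hold for all formulas over $\wedge,\vee,\neg$. ⑤ Section 7 classifies the unweighted chain queries, refutes the conjecture unless P = NP, and corrects two statements of [14]. We do not classify all queries under unit weights.

**Appendix.** The main text gives the statements and the ideas behind them. Complete proofs are in Appendices A–D.

## 2 Related Work

**Minimal factorization.** The closest work is [14], and we know of no later progress on its classification. It formulates minFACT as an integer linear program (ILP) that assigns a query plan to each witness. It states tractability for queries with at most two minimal plans, for a triangle with one unary atom, and for the 4-chain. It states hardness for active and co-deactivated triads. Our triad reduction adapts its three-witness gadget. Our other two reductions apply to linear queries, for which no hardness was known.

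**Boolean formulas.** General formula minimization is $\Sigma_2^p$-complete [4], and deciding whether a monotone formula computes a read-twice function is NP-hard [9]. We use a classical observation from the theory of read-once formulas [12]: if two variables occur once each, then restrictions of the function reveal the gate at which they meet. Two of our reductions pass through a trie ordering problem of the kind studied by Comer and Sethi [6].

**Factorized databases.** Olteanu and Závodný [15] and Berkholz and Vinall-Smeeth [2] bound the worst-case size of factorized query results. We ask for the exact optimum on a given database.

**Resilience.** Triads were introduced for resilience [10]. The resilience dichotomy becomes simpler under bag semantics [13], and weights play a similar role here.

**Linear optimization.** Our algorithm uses the standard flow relaxation of the directed Steiner tree problem [17] and rounding with one common threshold, as in [3]. What we add is that the rounding loses nothing on the graphs that arise from narrow queries. The word *tube* is borrowed from Carr and Devadoss [5].

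## 3 Formal Setup

### 3.1 Queries and databases

A *query* $Q$ is a fixed Boolean sj-free CQ with a set $\mathcal A$ of $m$ atoms. As usual, atoms contain no constants or repeated variables. We allow disconnected queries, atoms without variables, and atoms with equal variable sets. We write $\mathrm{at}(x)$ for the set of atoms containing $x$, and $\mathrm{at}(X)=\bigcup_{x\in X}\mathrm{at}(x)$.

A variable is *private* if it occurs in one atom. A query is *reduced* if no atom's variables are contained in those of another atom. It is *acyclic* if it has a join tree, i.e. a tree on $\mathcal A$ in which every $\mathrm{at}(x)$ is connected.

Each tuple of a database $D$ is also used as a formal variable, its *token*. A *witness* is a satisfying valuation of $Q$, identified with its set of $m$ tokens. We assume that the set $W$ of witnesses is nonempty. The provenance is $\bigvee_{w\in W}\bigwedge_{t\in w}t$.

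### 3.2 Factorizations and their cost

**Definition 3.1 (Factorization).** A *partial factorization* $\varphi$ is a formula built from tokens with binary $\oplus$ and $\otimes$ such that every monomial obtained by multiplying it out is a witness. Let $W(\varphi)$ be the set of these witnesses. We call $\varphi$ a *factorization* if $W(\varphi)=W$.

A witness may be produced several times. Our algorithm and reductions produce each witness once, so the dichotomy also holds if equality of polynomials is required.

Given weights $c:D\to\mathbb N$, the *cost* $c(\varphi)$ is the total weight of the leaves of $\varphi$. Unit weights give the length measure of [14]. We distinguish two optima:

- $\mathrm{opt}$ is the least cost of a factorization;
- $\mathrm{bopt}$ is the least cost of a formula over $\wedge,\vee,\neg$ that is equivalent to the provenance.

Clearly $\mathrm{bopt}\le\mathrm{opt}$. The optimum over monotone formulas lies between the two, and our hardness proofs cover it as well.

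In this paper $\mathrm{minFACT}(Q)$ asks for a factorization of cost $\mathrm{opt}$, and $\mathrm{FACT}(Q)$ asks whether $\mathrm{opt}\le k$. The definition in [14] uses equivalent formulas, and the ILP correctness theorem there asserts that a factorization attains the minimum. We neither use nor reprove that assertion.

## 4 The Dichotomy

A nonempty set $X$ of variables is *connected* if it induces a connected subgraph of the graph that joins variables occurring in a common atom. A *tube* is a set $\mathrm{at}(X)$ with $X$ connected. The union of two intersecting tubes is a tube. Two tubes *cross* if they intersect and neither contains the other. The *crossing graph* has the tubes as vertices and the crossing pairs as edges.

**Definition 4.1 (Narrow query).** A query is *narrow* if

- **(N1)** no three tubes cross pairwise, and
- **(N2)** no path in the crossing graph connects two disjoint tubes.

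**Example 1.** The hierarchical queries [7] are those whose crossing graph has no edge. Now consider the $k$-chain
$$Q_k^\infty \;:\!-\; R_1(x_0,x_1),\dots,R_k(x_{k-1},x_k).$$
For $k=3$, the only crossing pair is $\{R_1,R_2\},\{R_2,R_3\}$, so the query is narrow. For $k\ge4$, the path $\{R_1,R_2\},\{R_2,R_3\},\{R_3,R_4\}$ violates (N2).

**Theorem 4.2 (Dichotomy).** *Let $Q$ be a sj-free CQ.*

*(a) If $Q$ is narrow, then $\mathrm{minFACT}(Q)$ is in PTIME for arbitrary weights, and in particular for unit weights.*

*(b) If $Q$ is not narrow, then weighted $\mathrm{FACT}(Q)$ is NP-complete. Moreover, for some $\varepsilon>0$, both $\mathrm{opt}$ and $\mathrm{bopt}$ are NP-hard to approximate within $1+\varepsilon$.*

*(c) Part (b) holds with unit weights if every atom of $Q$ has a private variable, or if $Q$ is acyclic and reduced.*

Bag semantics, with one token for each copy of a tuple, amounts to adding a private variable to every atom. This adds only singleton tubes, which cross nothing. So the theorem also classifies all sj-free CQs under bag semantics with unit weights.

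## 5 Tractable Queries for minFACT

### 5.1 An LP formulation for prime queries

Call $Q$ *prime* if every tube other than $\mathcal A$ is crossed by some tube. Define
$$\mathcal L=\{\emptyset\}\cup\{\mathcal A\setminus\mathrm{at}(X): X\text{ a possibly empty set of variables}\}.$$
This family contains $\mathcal A$ and is closed under intersection.

**Lemma 5.1 (Prime queries).** *If $Q$ is narrow and prime, then some atom contains all variables, and $\mathcal L$ has no three pairwise incomparable members.*

For a witness $w$, let $w|_S$ be its set of tokens in the atoms of $S$. The *sharing graph* has the sets $w|_S$ as nodes, for $w\in W$ and $S\in\mathcal L$. We call $S$ the *type* of the node. Whenever $S'$ covers $S$ in $(\mathcal L,\subseteq)$, there is an arc $w|_S\to w|_{S'}$ whose cost is the weight of the added tokens. Paths from $\emptyset$ to $w$ correspond to maximal chains of $\mathcal L$.

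**Lemma 5.2 (Factorizations as Steiner trees).** *Suppose some atom contains all variables. For every partial factorization $\varphi$, there is an arc set of cost at most $c(\varphi)$ that connects $\emptyset$ to all of $W(\varphi)$. Conversely, an arc set that connects $\emptyset$ to all of $W$ yields in PTIME a factorization of no greater cost.*

This leads to a linear program of polynomial size:
$$\min\sum_a c(a)\,y_a\quad\text{s.t. for each }w\in W\text{ there is a unit flow }f_w\text{ from }\emptyset\text{ to }w\text{ with }0\le f_w\le y.\tag{1}$$

**Lemma 5.3 (Lossless rounding).** *If $Q$ is narrow and prime, then every solution of (1) can be rounded in PTIME to an arc set of no greater cost that connects $\emptyset$ to all of $W$.*

*Proof Intuition.* Split $\mathcal L$ into a left and a right chain. A random threshold opens left nodes from one end of the unit interval and right nodes from the other. Every maximal chain meets one of the two predecessors of a node that has two, so one of them is always open.

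### 5.2 All narrow queries

To combine prime pieces we need a statement stronger than optimality. A *fractional cover* is a finite family of partial factorizations $\varphi_i$ with coefficients $\lambda_i\ge0$ such that $\sum_{i:\,w\in W(\varphi_i)}\lambda_i\ge1$ for every witness $w$. Its cost is $\sum_i\lambda_ic(\varphi_i)$.

**Theorem 5.4 (Narrow queries are easy).** *For a narrow query, one can compute in PTIME a factorization whose cost is at most that of every fractional cover.*

Every factorization is a fractional cover, so Theorem 4.2(a) follows.

*Proof Intuition.* We solve an uncrossed tube separately and contract it to one weighted atom. The danger is that an optimal formula might use many partial copies of the subproblem. LP duality gives a distribution on the subproblem's witnesses under which partial copies gain nothing.

**Proposition 5.5.** *Every connected query with at most two minimal query plans, in the sense of [14], is narrow. For every $k$, the query*
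$$U_1(x_1),\ U_2(x_1,x_2),\ \dots,\ U_k(x_1,\dots,x_k),\ H(x_1,\dots,x_k,y),\ B(y)$$
*is narrow and has at least $k+1$ minimal query plans.*

## 6 Hard Queries for minFACT

### 6.1 Three patterns

Tubes $T_1,\dots,T_k$ define a *derived query*. It has the same atom names as $Q$ and one variable per tube, which occurs in exactly the atoms of that tube.

**Definition 6.1 (Patterns).** A *pattern* is a list of tubes whose derived query contains the atoms in one row of the table, with exactly the variables shown. There may be further atoms.

| Pattern | Tubes | Required atoms | Marked atoms |
|---|---|---|---|
| triad | $X,Y,Z$ | $R(x,y),\ S(y,z),\ T(x,z)$ | $R,S,T$ |
| staircase | $X,Y,Z$ | $L(x),\ A(x,y),\ B(y,z),\ R(z)$ | $L,A,B,R$ |
| split | $X\subseteq X'$ and $Z\subseteq Z'$, with $X\cap Z=\emptyset$ | $L(x,x'),\ A(x,x',z'),\ B(x',z',z),\ R(z',z)$ | $L,R$ |

**Lemma 6.2 (Finding a pattern).** *Every query that is not narrow has a pattern. In the two classes of Theorem 4.2(c), the pattern can be chosen so that each marked atom has a private variable in $Q$.*

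**Lemma 6.3 (Transfer).** *A database for a derived query can be converted in PTIME into a database for $Q$ with the same tokens and the same witnesses.*

### 6.2 The reductions

Let $\tau(G)$ be the size of a minimum vertex cover of $G$.

**Theorem 6.4 (Patterns are hard).** *Fix a pattern. From a simple graph $G=(V,E)$ with $E\ne\emptyset$, one can construct in PTIME a database for the derived query, with weights in $\{0,1,3\}$ that are positive only in marked atoms, such that*
$$\mathrm{opt}=\mathrm{bopt}=\tau(G)+\begin{cases}13|E|&\text{for a triad,}\\53|V|+4|E|&\text{for a staircase,}\\2|V|+4|E|&\text{for a split.}\end{cases}$$
*The optimum is attained by a factorization that produces each witness once.*

**Example 2 (Vertex gadget for a split).** Let $a,b$ have weight 1, and let $r,r',s,s'$ stand for factors of weight 0. Then
$$(ar\oplus r')(sb\oplus s')\;=\;a\,r(sb\oplus s')\ \oplus\ b\,r's\ \oplus\ r's'.$$
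The left side costs 2. The right side costs 3, but it has both $a$ and $b$ as outermost factors, where other witnesses can share them. One unit of cost therefore buys a shared factor at *both* ends of the query. This lets a chain query encode vertex cover in graphs that are not bipartite.

Parts (b) and (c) of Theorem 4.2 follow by reduction from vertex cover in cubic graphs. For (c), weights are replaced by copies of tuples (Appendix C.6).

## 7 Consequences for Unit Weights

Chain queries are acyclic and reduced, so Example 1 and Theorem 4.2 classify them.

**Corollary 7.1 (Chain queries).** *With unit weights, $\mathrm{FACT}(Q_k^\infty)$ is in PTIME for $k\le3$ and NP-complete for $k\ge4$. The hardness also holds for minimum equivalent Boolean formulas.*

Chains are linear. Unless P = NP, the corollary therefore refutes the conjecture in [14, §8.3] and the tractability of $Q_4^\infty$ claimed in [14, §8.2]. The argument given there assumes that a Cartesian product of witnesses around the middle variable is best factorized at that variable. Example 2 shows why this can fail. The accompanying claim about the LP relaxation fails unconditionally.

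**Proposition 7.2.** *There is a database on which the LP relaxation of [14] for $Q_4^\infty$ has value strictly below $\mathrm{bopt}$.*

Some restriction on the query is needed in Theorem 4.2(c), and being reduced is not enough.

**Proposition 7.3.** *The query $U(x,u),R(x,y),S(y,z),T(z,x)$ is reduced and not narrow, yet minFACT with unit weights is in PTIME.*

Here $R,S,T$ form an active triad as defined in [14, §9]. So for factorizations, the hardness theorem for active triads stated there needs a further hypothesis, unless P = NP.

## 8 Conclusion

Narrowness separates the easy from the hard sj-free CQs for weighted provenance factorization. It does the same under bag semantics, and under set semantics for reduced acyclic queries. Two questions remain open. The first is the classification of all queries with unit weights, which by Proposition 7.3 needs a different criterion. The second is whether $\mathrm{bopt}=\mathrm{opt}$ for all narrow queries and all weights.

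## A Details for Section 3: Formal Setup

We count leaves among the gates of a formula.

**Lemma A.1 (Gates).** *Every gate $g$ of a partial factorization has a set $A(g)$ of atoms such that each monomial of $g$ consists of one token from each atom of $A(g)$. The children of a sum have the same set as the sum, and the children of a product partition its set. A variable that occurs both inside and outside $A(g)$ has the same value in all monomials of $g$.*

*Proof.* At each product on the path from $g$ to the root, fix one monomial of the other child. The product of these fixed monomials with any monomial of $g$ is a witness. All claims follow. ∎

**Membership in NP.** In an optimal factorization, choose one derivation of each witness and delete the summands that no chosen derivation uses. At most $m|W|$ leaves remain. A guessed formula of this size can be checked by computing its sets of monomials bottom-up. By the proof of Lemma A.1, we may reject as soon as a gate has more than $|W|$ distinct monomials.

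## B Proofs for Section 5: Tractable Queries

### B.1 Proof of Lemma 5.1

Let $\mathcal K$ be a component of the crossing graph, and let $T\notin\mathcal K$ be a tube. Suppose $T$ contains a member $X$ of $\mathcal K$. A neighbor of $X$ meets $T$, does not cross $T$, and cannot contain $T$, since it would then contain $X$. So it lies in $T$. By connectivity, we obtain:

(∗) Either $T\supseteq\bigcup\mathcal K$, or every member of $\mathcal K$ that meets $T$ strictly contains $T$.

In both cases $T$ does not cross the tube $\bigcup\mathcal K$. No member of $\mathcal K$ crosses it either. Primality therefore gives $\bigcup\mathcal K=\mathcal A$ for every component.

If there is a tube other than $\mathcal A$, let $T$ be a largest one. Let $\mathcal K$ be any component other than $\{\mathcal A\}$. If $T\notin\mathcal K$, then (∗) gives a member of $\mathcal K$ that strictly contains $T$, contradicting the choice of $T$. So all tubes other than $\mathcal A$ lie in one component.

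By (N2), any two tubes intersect. Incomparable tubes therefore cross, and by (N1) no three tubes are pairwise incomparable. In particular, there are at most two minimal tubes, and they intersect. So some atom lies in all tubes and contains all variables. Every nonempty set of variables is then connected. Hence $\mathcal L$ consists of $\emptyset$, $\mathcal A$, and the complements of the tubes, which proves the second claim. ∎

### B.2 Proof of Lemma 5.2

The intersection of any nonempty set of witnesses is a node. Its type is $\mathcal A\setminus\mathrm{at}(X)$, where $X$ is the set of variables on which the witnesses do not all agree. Also, if $\sigma\subseteq\sigma'$ are nodes, then there is a path from $\sigma$ to $\sigma'$ whose cost is the weight of $\sigma'\setminus\sigma$.

Let the atom $H$ contain all variables, so that each $H$-token in $\varphi$ determines a witness. The gates $g$ with $H\in A(g)$ form a subtree containing the root. For such a gate, let $\sigma(g)$ be the intersection of the witnesses of the $H$-leaves below it. Take a path from $\emptyset$ to $\sigma(\text{root})$, and a path from $\sigma(g)$ to $\sigma(g')$ for each parent $g$ and child $g'$ in the subtree. These paths reach all of $W(\varphi)$.

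The paths pay for a token $t$ once for each topmost gate $g$ with $t\in\sigma(g)$. These gates have disjoint subformulas, so it suffices to find a leaf $t$ below each of them. Take a derivation that uses an $H$-leaf below $g$. Its witness contains $t$, so it uses a leaf $\ell$ labeled $t$. Suppose $\ell$ is not below $g$. Then $\ell$ and $g$ meet at a product $g^*$ strictly above $g$, and all $H$-leaves below $g^*$ lie in the child that does not contain $\ell$. Each of them occurs in a monomial together with $\ell$. Hence $t\in\sigma(g^*)$, a contradiction.

For the converse, extract a tree rooted at $\emptyset$ whose leaves are the witnesses. Define
$$\varphi_\sigma=\bigoplus_{\sigma'\text{ child of }\sigma}\Big(\bigotimes_{t\in\sigma'\setminus\sigma}t\Big)\otimes\varphi_{\sigma'},$$
omitting the last factor when $\sigma'$ is a witness. Then $\varphi_\emptyset$ produces each witness once and has the cost of the tree. ∎

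### B.3 Proof of Lemma 5.3

By Dilworth's theorem [8], a finite poset without three pairwise incomparable elements can be partitioned into two chains. Partition $\mathcal L$ into a *left* and a *right* chain, and give each node the side of its type.

Let $f_w(\sigma)$ be the amount of the flow $f_w$ that visits $\sigma$, and put $p(\sigma)=\max_wf_w(\sigma)\in[0,1]$. Choose $\theta\in[0,1)$ uniformly. A left node is *open* if $\theta<p(\sigma)$, and a right node is *open* if $\theta\ge1-p(\sigma)$. The source and all witnesses are always open. Each open node other than $\emptyset$ buys a cheapest arc from an open predecessor.

Fix a node $\sigma\ne\emptyset$ of type $S$. We show that it has an open predecessor whenever it is open, and that its expected payment is at most $\sum_{a\text{ into }\sigma}c(a)y_a$. The set $S$ covers one or two members of $\mathcal L$.

**Case 1: $S$ covers only $P$.** Let $\pi=\sigma|_P$, and let $a$ be the arc from $\pi$ to $\sigma$. Then $p(\sigma)\le p(\pi)$ and $p(\sigma)\le y_a$. The second inequality bounds the payment. If $P$ and $S$ are on the same side, the first shows that $\pi$ is open whenever $\sigma$ is.

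Suppose they are on different sides. A member $T$ incomparable with $P$ would be on the side of $S$, and hence comparable with $S$. But $T\supseteq S$ implies $T\supseteq P$, and $T\subsetneq S$ implies $T\subseteq P$. So there is no such $T$, and every maximal chain contains $P$. Thus $p(\pi)=1$.

**Case 2: $S$ covers $P$ and $P'$.** These lie on different sides. Let $P$ be on the side of $S$. We need two facts.

*(i) Every maximal chain contains $P$ or $P'$.* Suppose a maximal chain avoids both. Each of its members is strictly below or strictly above one of the two. So it has consecutive members $T\subsetneq T'$ with $T$ below one of them and $T'$ above one of them. These cannot be the same one, because $T'$ covers $T$. Say $T\subsetneq P$ and $P'\subsetneq T'$; the other case is symmetric. Then $S\cap T'$ lies between $T$ and $T'$, and also between $P'$ and $S$. Hence it belongs to $\{T,T'\}\cap\{P',S\}$. This forces $T'=S$, which puts $P$ strictly between $T$ and $T'$, a contradiction.

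*(ii) Only $S$ covers $P$.* Another cover $T$ would be incomparable with $S$, and so on the side of $P'$. Since $P\not\subseteq P'$, we would have $P'\subseteq T$. Then $P'\subseteq S\cap T=P$, a contradiction.

Let $\pi=\sigma|_P$ and $\pi'=\sigma|_{P'}$, with arcs $a$ and $a'$ into $\sigma$. For a witness $w\supseteq\sigma$, the two facts give $f_w(\pi)+f_w(\pi')=1$ and $f_w(\pi)=f_w(a)$. Hence
$$1-p(\pi')\le p(\pi)\qquad\text{and}\qquad 1-p(\pi')\le y_a.$$
As $\pi$ and $\pi'$ are on different sides, the first inequality says that one of them is always open. The second says that $\pi'$ is closed with probability at most $y_a$.

Flow conservation at $\sigma$ gives
$$p(\sigma)\le p(\pi)+y_{a'}\qquad\text{and}\qquad p(\sigma)\le y_a+y_{a'}.$$
Since $\sigma$ and $\pi$ are on the same side, the probability that $\sigma$ is open and $\pi$ is closed is at most $y_{a'}$.

Rename the two arcs $a_1,a_2$ so that $c(a_1)\le c(a_2)$, and break ties in favor of $a_1$. Then $a_2$ is bought only when $\sigma$ is open and the tail of $a_1$ is closed. We have shown that this has probability at most $y_{a_2}$. The expected payment is therefore at most
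$$c(a_1)(y_{a_1}+y_{a_2})+\big(c(a_2)-c(a_1)\big)y_{a_2}=c(a_1)y_{a_1}+c(a_2)y_{a_2}.$$

In both cases the claim holds. The graph is acyclic, so the bought arcs connect $\emptyset$ to every open node. The outcome changes only at one value of $\theta$ per node. We try all outcomes and keep the cheapest. ∎

### B.4 Proof of Theorem 5.4

We use induction on the number of atoms plus the number of variables.

**Prime queries.** Given a fractional cover, take for each $\varphi_i$ the arc set of Lemma 5.2. Let $y_a$ be the total coefficient of the sets containing $a$. This gives a solution of (1) of no greater cost. So it suffices to solve (1), round by Lemma 5.3, and convert the result by Lemma 5.2.

**Decomposition.** Otherwise, let $M\ne\mathcal A$ be an uncrossed tube. A variable occurring in $M$ is either *inner*, with $\mathrm{at}(x)\subseteq M$, or *outer*, with $\mathrm{at}(x)\supsetneq M$. Let $Q_M$ consist of the atoms of $M$ with the outer variables removed. Let $Q/M$ arise from $Q$ by replacing $M$ with one atom over the outer variables.

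Both queries are smaller than $Q$. The tubes of $Q_M$ are tubes of $Q$. The tubes of $Q/M$ are contractions of tubes of $Q$ that contain or avoid $M$, and contraction preserves their inclusions and intersections. So both queries are narrow.

For a valuation $b$ of the outer variables, let $D_b$ be the database for $Q_M$ formed by the tuples that agree with $b$. Whenever $D_b$ has a witness, compute recursively a factorization $\psi_b$, and give the new atom a tuple $t_b$ of weight $c(\psi_b)$. The witnesses of $Q$ arise from those of $Q/M$ by replacing $t_b$ with any witness of $D_b$. Solve $Q/M$ recursively, at cost $K$ say, and substitute $\psi_b$ for $t_b$. This gives a factorization for $Q$ of cost $K$. The recursion has constant depth and takes polynomial time.

**Lower bound.** By induction, every fractional cover for $D_b$ costs at least $c(\psi_b)$. The cheapest fractional cover is the optimum of a finite LP, since one cheapest formula per set of witnesses suffices. Normalizing an optimal dual solution gives a random witness $\omega_b$ of $D_b$ such that
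$$c(\psi_b)\cdot\Pr[\omega_b\in W(\psi)]\le c(\psi)\tag{2}$$
for every partial factorization $\psi$ over $D_b$. If $c(\psi_b)=0$, any distribution will do. Draw $\omega_b$ for every $b$.

Let $\varphi$ be a partial factorization for $Q$. Call a lowest gate $g$ with $M\subseteq A(g)$ an *$M$-gate*. Every leaf from $M$ lies below exactly one $M$-gate, and every derivation passes through exactly one. An $M$-gate is a leaf, or a product whose children both contain atoms of $M$. Outer variables occur in all atoms of $M$, so by Lemma A.1 they have a single value $b$ throughout $g$.

Let $g^{\rm in}$ arise from $g$ by setting the tokens outside $M$ to 1, and $g^{\rm out}$ by setting the tokens in $M$ to 1. In both, we drop factors that contain no remaining token. Then $g^{\rm in}$ is a partial factorization over $D_b$, and $c(g)=c(g^{\rm in})+c(g^{\rm out})$.

Form $\varphi'$ by replacing each $M$-gate $g$ with $t_b\otimes g^{\rm out}$ if $\omega_b\in W(g^{\rm in})$, and with 0 otherwise. Simplify the zeros, and discard $\varphi'$ if it vanishes. This formula has three properties.

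1. Each of its monomials is the contraction of a monomial of $\varphi$, and so is a witness of $Q/M$.
2. Let $w'$ be a witness of $Q/M$ containing $t_b$. If $\varphi$ produces $(w'\setminus\{t_b\})\cup\omega_b$, then $\varphi'$ produces $w'$.
3. By (2), $\mathbb E[c(\varphi')]\le c(\varphi)$.

Apply this to all members of a fractional cover for $Q$, using the same $\omega_b$. By properties 1 and 2, every outcome is a fractional cover for $Q/M$, and so costs at least $K$. By property 3, the original cover costs at least $K$. ∎

### B.5 Proof of Proposition 5.5

Query plans are represented in [14] by variable elimination orders. Such an *order* is a rooted tree whose nodes partition the variables, with the variables of each atom on one path from the root. The *prefix* of an atom is the set of variables on the shortest such path. Minimality refers to atomwise inclusion of prefixes.

Say that an order *respects* a tube $T$ if no variable $x$ with $\mathrm{at}(x)\subseteq T$ lies in the prefix of an atom outside $T$. This property passes to smaller orders.

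No order respects two crossing tubes $\mathrm{at}(X)$ and $\mathrm{at}(Y)$. Indeed, the connected set $X$ has a variable $x$ at or above all its other variables, and $Y$ has such a variable $y$. A common atom puts $x$ and $y$ on one path, say with $x$ at or above $y$. Then $x$ is in the prefix of every atom of $\mathrm{at}(Y)$, including one outside $\mathrm{at}(X)$.

On the other hand, every family of disjoint tubes, each crossed by some tube, is respected by a minimal order. Give the root one child per tube $T$, holding the variables with $\mathrm{at}(x)\subseteq T$. Put the remaining variables in the root, and pass to a minimal order below this one.

If (N1) fails, the three crossing tubes therefore give three distinct minimal orders. If (N2) fails, Appendix C.1 gives a split, and the families $\{X,Z\}$, $\{X'\}$, $\{Z'\}$ do the same. This proves the first claim.

In the displayed query, all tubes contain $H$, and they form two chains according to whether they contain $B$. So the query is narrow. For $0\le j\le k$, consider the path $x_1,\dots,x_j,y,x_{j+1},\dots,x_k$. In any order with no larger prefixes, $x_1,\dots,x_j$ lie above $y$ and the other variables lie below $y$. That forces the same prefixes. So these $k+1$ orders are minimal. ∎

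## C Proofs for Section 6: Hard Queries

### C.1 Proofs of Lemmas 6.2 and 6.3

*Proof of Lemma 6.2.* Both classes of Theorem 4.2(c) have the following property.

**(P)** For every tube $T$ and atom $R\notin T$, some tube disjoint from $T$ contains both $R$ and an atom with a private variable.

If $R$ has a private variable, take $\{R\}$. For an acyclic reduced query, root a join tree at an atom of $T$. Tubes are connected in the join tree, so the subtree of $R$ avoids $T$. The atom $R$ has a variable that its parent lacks, and this variable occurs only in the subtree of $R$. If it is not private, it occurs in a child of $R$, and we repeat from that child. The process ends at a private variable. The chosen variables are connected and give the required tube.

**Suppose (N2) fails.** Take a shortest path $T_0,\dots,T_k$ between any two disjoint tubes. Then $k\ge2$. By minimality, any two nonconsecutive tubes on the path, except the two ends, intersect without crossing, and so are comparable.

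If $k=2$, put $X=T_0$, $Z=T_2$, $X'=T_0\cup T_1$ and $Z'=T_1\cup T_2$.

If $k\ge3$, then $T_{k-1}$ meets $T_k$ and so is not contained in $T_0$. Hence $T_0\subseteq T_{k-1}$, and symmetrically $T_k\subseteq T_1$. For $k\ge4$, the tubes $T_1$ and $T_{k-1}$ would be comparable. This would give $T_k\subseteq T_{k-1}$ or $T_0\subseteq T_1$, both impossible. So $k=3$, and we put $(X,Z',X',Z)=(T_0,T_1,T_2,T_3)$.

In both cases $X$ crosses $Z'$ and $Z$ crosses $X'$. Atoms $L\in X\setminus Z'$, $A\in X\cap Z'$, $B\in Z\cap X'$ and $R\in Z\setminus X'$ complete a split.

If (P) holds, apply it to $Z'$ and $L$ to get a tube $U$. Replace $X$ and $X'$ by $X\cup U$ and $X'\cup U$, and replace $L$ by an atom of $U$ with a private variable. Since $U$ avoids $Z'$, which contains $Z$ and $A,B,R$, this is again a split. Then treat $R$ symmetrically.

**Suppose (N2) holds and $X,Y,Z$ cross pairwise.** If each pair has a common atom outside the third tube, we have a triad. Otherwise we may assume $X\cap Z\subseteq Y$. Among the three tubes, an atom $L\in X\setminus Y$ then lies only in $X$, and an atom $R\in Z\setminus Y$ lies only in $Z$. If some atom lies only in $Y$, these three atoms form a triad for the tubes $X\cup Y$, $Y\cup Z$, $X\cup Z$. If not, atoms $A\in Y\setminus Z$ and $B\in Y\setminus X$ complete a staircase.

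In each case, every marked atom misses one of the three original tubes, say $Z$. Let $U$ be the tube that (P) gives for this atom and $Z$. By (N2), $U$ crosses neither $X$ nor $Y$. It contains neither of them, since both meet $Z$. So all atoms of $U$ lie in the same tubes among $X,Y,Z$, and we can replace the marked atom by one with a private variable. ∎

*Proof of Lemma 6.3.* Write $T_i=\mathrm{at}(X_i)$ with $X_i$ connected, and let $x_i$ be the corresponding variable of the derived query. Translate a tuple by giving each variable $v$ of its atom in $Q$ the list of values of those $x_i$ with $v\in X_i$. These values are present in the tuple, and the tuple can be recovered from its translation.

Tuples that join in the derived query clearly join in $Q$. Conversely, take a witness of $Q$. Two variables of $X_i$ in a common atom carry the same value of $x_i$. By connectivity, all atoms of $T_i$ agree on $x_i$. So the original tuples form a witness of the derived query. ∎

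### C.2 Tokens that occur once

We push negations to the leaves, which preserves cost. A *restriction* of a formula $F$ is a function obtained by fixing some tokens.

Let $t$ occur exactly once in $F$, unnegated. In our applications $t$ is automatically unnegated, because some restriction is increasing in $t$ and depends on it. A *guard* of $t$ is the other child of an $\wedge$-gate on the path from $t$ to the root. We call $t$ *critical* under an assignment if flipping it changes $F$.

**Lemma C.1 (Guards).** *Let $t$ and $t'$ each occur once in $F$, unnegated.*

1. *If $t$ is critical, then all its guards are 1. If $t$ and all its guards are 1, then $F=1$.*
2. *If $t\vee t'$ is a restriction of $F$, then $t$ and $t'$ meet at an $\vee$-gate. If $t\wedge t'$ is a restriction, then they meet at an $\wedge$-gate.*

*Proof.* Part 1 follows by propagating values along the path. For part 2, suppose $t\vee t'$ is a restriction. Both tokens are critical at $t=t'=0$. If they met at an $\wedge$-gate, its child containing $t$ would be a guard of $t'$ and so would already be 1. Raising $t$ could then change nothing. The other claim is dual. ∎

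If the tokens of a set pairwise meet at $\vee$-gates, then their guards contain none of them. The guards hang off the union of their paths, so distinct guards are disjoint subformulas.

A *trie* for a family of nonempty sets is a family $\mathcal Z$ of nonempty sets that includes it, and in which each set of size at least 2 contains a member with one element fewer.

**Lemma C.2 (Tries).** *Suppose each witness $w$ has a token $d_w$ of weight 3 that lies in no other witness, and all other tokens have weight 0 or 1. Suppose the set $w^\circ$ of weight-1 tokens of $w$ has size 1, 2 or 3. Let $\mathrm{tr}(W)$ be the least size of a trie for $\{w^\circ:w\in W\}$. Then*
$$\mathrm{opt}=\mathrm{bopt}=3|W|+\mathrm{tr}(W).$$

*Proof.* Given a trie, choose for each member a parent with one element fewer, with $\emptyset$ as the root. Attach each witness $w$ below $w^\circ$ and discard branches without witnesses. Read this tree as a formula, as in Appendix B.2. It produces each witness once and proves the upper bound.

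For the lower bound, let $F$ be equivalent to the provenance. Every $d_w$ occurs in $F$. Let $W_1$ contain the witnesses for which it occurs once, and let $W_2=W\setminus W_1$. These leaves cost at least $3|W|+3|W_2|$, and $\mathrm{tr}(W)\le\mathrm{tr}(W_1)+3|W_2|$. So it suffices to find $\mathrm{tr}(W_1)$ leaves of weight 1.

Set $d_w=0$ for $w\in W_2$, and set the weight-0 tokens to 1. Then $F$ computes $\bigvee_{w\in W_1}(d_w\wedge\bigwedge w^\circ)$. By Lemma C.1(2), the remaining $d_w$ pairwise meet at $\vee$-gates. Their guards are therefore disjoint and depend only on weight-1 tokens. Setting all other $d_{w'}$ to 0 and applying Lemma C.1(1) shows that the conjunction of the guards of $d_w$ is equivalent to $\bigwedge w^\circ$.

Say that a guard $h$ *tests* $t$ if $h=0$ when $t$ is the only weight-1 token set to 0. Then $h$ contains a leaf $t$, because $h=1$ when all these tokens are 1. The guards of $d_w$ together test exactly the tokens of $w^\circ$.

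Order each $w^\circ$ by the first guard from the root that tests the token, breaking ties by one fixed order. The nonempty initial segments of these orders form a trie for $W_1$. A segment is determined by its last token $t$ and the guard $h$ that first tests $t$, since $h$ determines the guards that precede it. The size of the trie is thus at most the number of pairs $(h,t)$ with $h$ testing $t$. This is at most the number of weight-1 leaves. ∎

In the three constructions below, we orient the edges of $G$ arbitrarily and list a set of valuations. Every relation of the derived query is the projection of this set. Tokens have weight 0 unless stated otherwise.

### C.3 Proof of Theorem 6.4: triads

For each edge $e=(u,v)$, take three valuations of $(x,y,z)$.

| Valuation | Weight 3 | Weight 1 |
|---|---|---|
| $(u,u,e)$ | $S(u,e)$ | $R(u,u),\ T(u,e)$ |
| $(u,v,e)$ | $R(u,v)$ | $T(u,e),\ S(v,e)$ |
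| $(v,v,e)$ | $T(v,e)$ | $S(v,e),\ R(v,v)$ |

The only other valuations allowed by $S$ and $T$ are the triples $(v,u,e)$, and $R(v,u)$ is absent. So there are no further witnesses, and Lemma C.2 applies.

The sets $w^\circ$ are the edges of the graph $G'$ obtained by subdividing each edge of $G$ twice. A minimum trie consists of these $3|E|$ edges and a minimum vertex cover of $G'$. Subdividing one edge twice raises the vertex cover number by exactly one [16]. Hence $\mathrm{tr}(W)=4|E|+\tau(G)$, and the optimum is $13|E|+\tau(G)$. ∎

### C.4 Proof of Theorem 6.4: staircases

For each vertex $u$, take constants $p_0^u,\dots,p_5^u$. Those with odd index are $x$-values, and those with even index are $z$-values. We identify each with its token in $L$ or $R$ and give it weight 1. Each of the following groups of valuations uses its own fresh $y$-value.

- For each $u$ and $i\in\{1,2,3,4\}$, take two valuations that pair $p_i^u$ with $p_{i-1}^u$ and with $p_{i+1}^u$. They share a token $k_i^u$, which lies in $A$ for odd $i$ and in $B$ for even $i$. It gets weight 1. Their two tokens in the other of these atoms get weight 3.
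- For each $u$ and $i\in\{0,2,3,5\}$, take one valuation that pairs $p_i^u$ with a fresh constant. Its $A$-token gets weight 3.
- For each edge $(u,v)$, take one valuation with $x=p_1^u$ and $z=p_4^v$. Its $A$-token gets weight 3.

Every $y$-value determines $x$ or $z$, so the join of $A$ and $B$ creates no further witnesses. Lemma C.2 applies with $|W|=12|V|+|E|$.

The sets $w^\circ$ are distinct. They are the pairs $\{p_1^u,p_4^v\}$ for the edges and, for each vertex, the singletons $\{p_0\},\{p_2\},\{p_3\},\{p_5\}$ and the eight triples
$$p_0p_1k_1,\ \ p_1p_2k_1,\ \ p_1p_2k_2,\ \ p_2p_3k_2,\ \ p_2p_3k_3,\ \ p_3p_4k_3,\ \ p_3p_4k_4,\ \ p_4p_5k_4.$$

We count the additional members that a trie has among the subsets of one vertex's tokens. Each triple must contain a pair of the trie, and only consecutive triples share a pair. So at least four pairs are needed. If there are exactly four, they are the pairs $\{p_i,k_i\}$. Then $\{p_1,k_1\}$ and $\{p_4,k_4\}$ each need an additional singleton, for six additional sets in all.

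Thus every vertex needs at least five additional sets, and at least six if the trie contains $\{p_1\}$ or $\{p_4\}$. The vertices of the latter kind form a vertex cover, because each edge pair must contain a singleton of the trie.

Conversely, let $C$ be a vertex cover. For $u\notin C$, add the five pairs $\{p_i,p_{i+1}\}$. For $u\in C$, add the four pairs $\{p_i,k_i\}$ and the singletons $\{p_1\},\{p_4\}$. This is a trie. Hence $\mathrm{tr}(W)=17|V|+|E|+\tau(G)$, and the optimum is $53|V|+4|E|+\tau(G)$. ∎

### C.5 Proof of Theorem 6.4: splits

We list valuations of $(x,x',z',z)$.

- For each vertex $u$, take $(i,u,u,j)$ for all $i,j\in\{0,1\}$.
- For each edge $e=(u,v)$, take $(1,u,e,1)$, $(1,e,e,1)$ and $(1,e,v,1)$.

A *block* consists of the valuations with a given pair $(x',z')$. Within a block, the pairs $(x,z)$ form a Cartesian product. So the join of $A$ and $B$ creates no further witnesses.

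For $q\in V\cup E$, give weight 1 to $a_q=L(1,q)$ and $b_q=R(q,1)$. We call these *vertex tokens* or *edge tokens* according to $q$. The three witnesses of $e=(u,v)$ contain $a_ub_e$, $a_eb_e$ and $a_eb_v$, respectively. We call the second the *middle* witness and the others the *outer* witnesses.

**Upper bound.** Let $C$ be a vertex cover. No atom contains both $x$ and $z$. So for $u\notin C$, the block of $u$ is the product of a sum over $x$, a sum over $z$, and the remaining tokens. This costs 2.

For $u\in C$, factor $a_u$ out of the two witnesses of the block with $x=1$. Factor $b_u$ out of $(0,u,u,1)$, and write the fourth witness separately. This costs 3, as in Example 2.

Now let $e=(u,v)$. If $u\in C$, add the witness containing $a_ub_e$ to the sum under $a_u$, and factor $a_e$ out of the other two. Otherwise $v\in C$. Then add the witness containing $a_eb_v$ to the sum under $b_v$, and factor $b_e$ out of the other two. Either way the edge adds cost 4. The total is $2|V|+4|E|+|C|$, and each witness is produced once.

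**Lower bound.** Let $F$ be equivalent to the provenance. Set all weight-0 tokens outside $A$ and $B$ to 1. Each token of $A$ or $B$ belongs to one block. By fixing these tokens, we can keep any one witness of a block, or none, independently for each block.

*Step 1: available restrictions.* Let $J$ be the set of edge tokens that occur exactly once in $F$. Every edge token occurs, so the edge tokens occupy at least $4|E|-|J|$ leaves.

The middle witness of $e=(u,v)$ gives the restriction $a_e\wedge b_e$. The outer witnesses, with $a_u=b_v=1$, give $a_e\vee b_e$. By Lemma C.1(2), at most one of $a_e,b_e$ lies in $J$.

Set all edge tokens outside $J$ to 1. For an edge token $t$, let $\hat t$ be the vertex token in its outer witness. Every disjunction of the following terms is now a restriction of $F$:

- $t$ and $\hat t\wedge t$, for $t\in J$;
- $\hat t$, for edge tokens $t\notin J$;
- for each vertex $u$, one of $a_u$, $b_u$ and $a_u\wedge b_u$, supplied by its block.

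In particular, the tokens of $J$ pairwise meet at $\vee$-gates. Their guards contain no token of $J$, and distinct guards are disjoint.

*Step 2: the guards contain at least $|J|$ leaves with vertex tokens.* Fix $t\in J$ and consider the restriction
$$(\hat t\wedge t)\vee\bigvee_{t'\in J\setminus\{t\}}t'.$$
Set all vertex tokens other than $\hat t$ to 0. We apply Lemma C.1(1) three times, recalling that the guards do not depend on $J$.

- If $\hat t=1$ and all of $J$ is 0, then $t$ is critical. So all guards of $t$ are 1.
- If $\hat t=0$ and only $t$ is 1 in $J$, then $F=0$. So some guard $h_t$ of $t$ is 0.
- If $\hat t=0$ and all of $J$ is 0, then every $t'\in J\setminus\{t\}$ is critical. So all its guards are 1.

Hence $h_t$ contains a leaf $\hat t$ and guards no other token of $J$. The guards $h_t$ are therefore distinct, which proves the claim.

*Step 3: leaves outside the guards.* Let $F'$ arise from $F$ by replacing all guards of tokens of $J$ with 1. Then $F'\ge F$.

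Consider a restriction of $F$ of the form $g\vee\bigvee J$, where $g$ depends only on vertex tokens, and set all of $J$ to 0. Where $g=1$, we have $F'\ge F=1$. Where $g=0$, every token of $J$ is critical, so all guards are already 1 and $F'=F=0$. Thus $g$ is a restriction of $F'$.

It follows that $a_u\wedge b_u$ is a restriction of $F'$ for every $u$, so $F'$ contains both tokens. Let $C$ be the set of vertices $u$ such that $\hat t\in\{a_u,b_u\}$ for some edge token $t\notin J$. By Step 1, $C$ is a vertex cover.

For $u\in C$, the function $a_u\vee b_u$ is also a restriction of $F'$: one term is $\hat t$, and the block of $u$ supplies the other. By Lemma C.1(2), $a_u$ and $b_u$ cannot both occur only once in $F'$. So $F'$ has at least $2|V|+|C|$ leaves with vertex tokens.

The three steps count disjoint sets of leaves. Therefore
$$c(F)\ge(4|E|-|J|)+|J|+2|V|+|C|\ge2|V|+4|E|+\tau(G).\qquad∎$$

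### C.6 Proof of Theorem 4.2(b) and (c)

Vertex cover in cubic graphs is APX-complete [1]. We use this in the following form: for some $\delta>0$, it is NP-hard to approximate $\tau(G)$ within $1+\delta$ on cubic graphs.

Let $K$ be the optimum in Theorem 6.4. A cubic graph has $|E|\le3\tau(G)$ and $|V|\le2\tau(G)$. So $K\le119\,\tau(G)$, while $K-\tau(G)$ is known. Hence computing $K$, or approximating it within $1+\delta/119$, is NP-hard. Lemmas 6.2 and 6.3 and Appendix A now give (b).

For (c), choose the pattern so that every marked atom has a private variable. Each marked atom then forms a singleton tube, and we add these tubes to the derived query. Choose $N>m|W|$ of polynomial size. Replace each tuple of weight $c>0$ by $Nc$ copies that differ only in the new variable, and keep one copy of each other tuple. Apply Lemma 6.3. We claim that the resulting database satisfies, with unit weights,
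$$NK\le\mathrm{bopt}\le\mathrm{opt}\le NK+m|W|<N(K+1),\tag{3}$$
where $W$ is the witness set before copying.

For the upper bound, replace each token in the factorization of Theorem 6.4 by the sum of its copies. That factorization produces each witness once, so it has at most $m|W|$ leaves of weight 0.

For the lower bound, take any equivalent formula. Keep a least frequent copy of each token and set the other copies to 0. The result computes the original provenance, and its weighted cost is at most $1/N$ times the length we started with.

By (3), either optimum determines $K$. An approximation within $1+\varepsilon$ determines $\tau(G)$ up to an additive error of $\varepsilon(K+1)+1$. For small $\varepsilon$ and large graphs, this is below $\delta\,\tau(G)$. ∎

Using weights $\max\{1,Nc\}$ instead of copies shows in the same way that (b) holds with positive, polynomially bounded weights.

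## D Proofs for Section 7: Consequences for Unit Weights

### D.1 Proof of Proposition 7.2

Use the split $X=\{R_1,R_2\}$, $X'=X\cup\{R_3\}$, $Z=\{R_3,R_4\}$, $Z'=Z\cup\{R_2\}$. Apply Appendix C.5 with $G$ a triangle, so that $K=6+12+2=20$. After copying tuples, (3) gives $\mathrm{bopt}\ge20N$.

For each vertex $u$, take two partial factorizations from the upper bound in Appendix C.5. The first is the product form of its block, of weighted cost 2. The second treats $u$ as a cover vertex and produces its block and the witnesses of both incident edges. Its weighted cost is $3+4+4=11$. Every witness is produced by exactly two of these six formulas.

Each formula handles each of its witnesses by a minimal plan of the 4-chain: the plan rooted at $x_2$ for the product form, and otherwise the plan that starts at $x_1$ or $x_3$ and proceeds along the chain. The LP of [14, §§5, 6.2] requires total plan value at least 1 for each witness. It also requires each prefix variable to be at least the total value of the plans of any one witness that use it. Let each formula contribute $1/2$ to the plans and prefixes it uses, capping values at 1. This is feasible and has value at most
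$$\tfrac12\cdot3\cdot(2+11)\,N+O(1)=19.5N+O(1),$$
which is below $20N$ for large $N$. ∎

### D.2 Proof of Proposition 7.3

The tubes $\mathrm{at}(x),\mathrm{at}(y),\mathrm{at}(z)$ cross pairwise, so the query is not narrow. Discard tuples that lie in no witness. By the copying argument of Appendix C.6, we may replace the $c_x\ge1$ tuples of $U$ with a given value $x$ by one token of weight $c_x$.

Let $n_x$ be the number of witnesses with that value. Let $\mathrm{opt}_x$ be the optimum for the narrow query $R(y),S(y,z),T(z)$ on these witnesses, which Theorem 5.4 computes. Put $\alpha_x=c_x+\mathrm{opt}_x$ and $\beta_x=n_x(c_x+2)$. For a set $I$ of $x$-values, let $s(I)$ count the $S$-tuples that lie in a witness with $x\notin I$. We claim that
$$\mathrm{opt}=\min_I\Big(\sum_{x\in I}\alpha_x+\sum_{x\notin I}\beta_x+s(I)\Big).\tag{4}$$

For the upper bound, factor out the $U$-token for each $x\in I$, and group the remaining witnesses by their $S$-token.

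For the lower bound, view a factorization as a sum of product gates. By Lemma A.1, there are two kinds of summands.

1. The product separates two of $U,R,T$. Then $x$ is constant in it.
2. The product separates $S$ from $U,R,T$. Then $y$ and $z$ are constant, so its witnesses share only their $S$-token. It costs at least 1, plus $c_x+2$ for each of its witnesses.

Let $I$ be the set of $x$-values of the summands of the first kind. Charge each such summand to its $x$-value. In a summand of the second kind, charge $c_x+2$ to the $x$-value of each witness.

For $x\in I$, delete the $U$-tokens from its summands of the first kind, which removes cost at least $c_x$. Then add a monomial of cost $3\le c_x+2$ for each missing witness. This gives a factorization for $R(y),S(y,z),T(z)$, so $x$ is charged at least $\alpha_x$. Each $x\notin I$ is charged at least $\beta_x$. The uncharged $S$-tokens cost at least $s(I)$. This proves (4).

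Finally, (4) is a minimum cut problem. Join the source to each $x$ with capacity $\alpha_x$, and join $x$ to the sink with capacity $\beta_x$. Join $x$ to the $S$-tuples of its witnesses with infinite capacity, and join each $S$-tuple to the sink with capacity 1. The values on the sink side of a minimum cut form an optimal set $I$. ∎
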